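# The Price of Discarding Obsolete Hybrid ARQ Packets for the Linear Age of Incorrect Information of Large Symmetric Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of the Age of Incorrect Information (AoII) with hybrid automatic repeat request (HARQ) empty the receiver's soft buffer whenever the source changes. However, a finite-state source returns to its old values, so an obsolete packet may become useful again. This paper determines the worst-case cost of discarding such packets. We consider the linear AoII, an $N$-ary symmetric Markov source whose most likely next value is its current one, and a receiver that displays the last decoded value. The best discarding policy is compared with the best policy that manages $B$ soft buffers, under the same transmission rate constraint. We find the supremum of their AoII ratio over all source speeds, non-decreasing decoding probabilities and rate constraints, up to a factor $1+o(1)$ as $N-B\to\infty$. It equals $B+1$ until $B$ reaches $N/\ln N$. It then saturates at $2N/\ln N$ along an explicit curve, and rises again as $eN/(N-B)$ when almost every value can be stored. In particular, for large $N$, managing a single buffer can halve the AoII, and can do no better.

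## I. Introduction

A remote monitor is useful when its view of a source is correct and its errors are short. The Age of Incorrect Information (AoII) [1] captures both requirements by measuring the time since the monitor was last correct. On a noisy link, updates are commonly protected by hybrid automatic repeat request (HARQ). The receiver stores failed packets in a soft buffer and combines them with later ones.

Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis [2] derived AoII-optimal threshold policies for HARQ with a symmetric Markov source and a rate constraint. In their model, the stored packets are dropped when the source changes or the transmitter waits. We call this rule *flushing*. Obsolete samples are also dropped in the subsequent work on variable-length coding [3] and on general Markov sources [4].

Flushing appears harmless, because decoding an obsolete value does not correct the monitor. Yet an unfinished HARQ round need not be completed at once. It can be left in the buffer until the source returns to its value, and may then be completed with a single packet. We ask how much AoII is lost by giving up this option.

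Related choices have been studied in other settings. Old and fresh HARQ packets are weighed against each other in [5] for the Age of Information, and in [6] for the estimation error of a linear system. Preemption under the AoII is studied in [7], and the storage of soft information for throughput in [8]. Our policies borrow the idea of prefetching, and their use of buffers resembles paging with Markov requests [9]. To our knowledge, the loss caused by flushing has not been quantified.

The contributions, all for the linear AoII and the model of Section II, are as follows.

- We bound the optimal flushing AoII by that of an arbitrary $B$-buffer policy with the same rate constraint. The bound is non-asymptotic and has an additive term.
- We determine the worst-case ratio, including its leading constant, uniformly in $B\ge1$ as $N-B\to\infty$. It does not tend to one for large alphabets, although returns to any given value become rare.
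- We give explicit policies that attain this ratio on suitable instances. They withhold the last packet of a round until it is needed.

Section II defines the problem. Sections III and IV state the structural results and the main theorems. Section V proves the upper bounds, and Section VI constructs the matching policies. Section VII gives a numerical example, and Section VIII concludes.

## II. Problem Definition

### A. Communication Model

In slot $t$, the transmitter observes the source value $X_t$ and sends $y_t\in\{0,1\}$ packets. Feedback is instantaneous and error-free.

The receiver has $B\ge1$ soft buffers. Each buffer is assigned to a source value and has a *count* of stored packets. Before sending, the transmitter may reassign any buffers to any values, which resets their counts to zero.

A packet sent to a buffer with value $z$ and count $r$ is decoded with probability $p(r)$, independently of the past and of the source. On success, the estimate becomes $\hat X_{t+1}=z$ and the count becomes zero. On failure, the count becomes $r+1$. The estimate changes only through decoding. The function $p$ takes values in $[0,1]$, is non-decreasing, and is not identically zero.

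The AoII is $\delta_t=0$ if $\hat X_t=X_t$, and $\delta_t=\delta_{t-1}+1$ otherwise, with $\delta_0=0$. A slot is *correct* if $\delta_t=0$ and *wrong* otherwise. A *burst* is a maximal run of wrong slots.

### B. Source Model

The source has $N$ values. It keeps its value with probability $\alpha$ and moves to each other value with probability $\mu$. We assume throughout that $0<\mu<\alpha$, which is the regime where the policies of [2] transmit. Write

$$\beta=1-\alpha=(N-1)\mu,\qquad \rho=\alpha-\mu .$$

A *sojourn* is a maximal run of slots with the same source value.

### C. Mathematical Formulation

Policies may be randomized and may depend on the whole history. The cost $J$ of a policy is the upper limit of the time averages of $\mathbb E\delta_t$. A policy is *feasible* if the corresponding limit for $\mathbb Ey_t$ is at most $R\in(0,1]$. Let $J_B(R)$ be the infimum of $J$ over feasible policies.

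**Definition 1 (Flushing).** A flushing policy uses one buffer and sends only the current value. It resets the count after an idle slot, after a source change, and in correct slots. The infimum of $J$ over feasible flushing policies is $J_F(R)$.

Thus $J_F(R)$ is the value of the problem in [2] with a linear penalty.

**Definition 2 (Price of Flushing).**

$$\Gamma(N,B)=\sup_{\alpha,\,p,\,R}\frac{J_F(R)}{J_B(R)} .$$

Let $T$ be the number of packets needed for decoding, so that $\mathbb P(T>r)=\prod_{i<r}(1-p(i))$. Let $G$ be an independent sojourn length, geometric on $\{1,2,\dots\}$ with parameter $\beta$. Define

$$\tau=\mathbb ET,\qquad M=\min(T,G),\qquad a=\mathbb P(G>T)=\mathbb E\alpha^T,\qquad x=\tau\ln(1/\alpha),$$

$$\varphi(s)=\frac{s(s+1)}2,\qquad \Phi=\mathbb E\varphi(M),\qquad b=B+1,\qquad \eta=\frac b{N-1},\qquad \nu=\frac N{\ln N}.$$

Direct calculation and Jensen's inequality give

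$$\mathbb EM=\frac{1-a}\beta,\qquad \beta\tau\le x\le\frac{\beta\tau}\alpha,\qquad a\ge e^{-x}. \tag{1}$$

Under any policy, the next slot is correct with conditional probability between $\mu$ and $\alpha$. Hence

$$\mathbb P(\delta_t\ge k)\le(1-\mu)^k,\qquad J\le1/\mu. \tag{2}$$

For a fixed policy, $\langle Y\rangle$ denotes the limit of the time averages of $\mathbb EY_t$ along a subsequence of horizons. We choose the subsequence so that $\langle\delta\rangle=J$ and the countably many averages used below converge. Put $C=\langle y\rangle$. By (2), $\langle W_{t+1}-W_t\rangle=0$ for every potential with $|W_t|\le\mathrm{const}\cdot(1+\delta_t)$.

## III. Structural Results

This section bounds the cost of arbitrary policies from below and that of flushing from above. All proofs are in Section V.

The first bound expresses that a value which is not stored must be sent from scratch.

**Lemma 1.** If $\eta\le1$, every policy satisfies

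$$J\ge\frac{(1-\eta)\beta\Phi}{a+\eta(1-a)}\ge(1-\eta)\beta\Phi .$$

For flushing policies, this holds with $\eta$ replaced by $1/(N-1)$.

The second expresses that stored packets also consume the budget. Let $\xi$ be the fraction of wrong slots and $D$ the rate of decodings. Let $H$ be $\rho$ times the rate at which the current value is decoded in wrong slots. Define the non-increasing function $m(\cdot)$ by

$$\frac1\beta+m(H)=\max\Big\{\frac1\beta,\ \frac{1+\mu/\beta}{\mu+H}\Big\}. \tag{3}$$

**Lemma 2.** Every policy satisfies $D\le C/\tau$, and hence $H\le\rho C/\tau$. Moreover,

$$J\ge\frac{\xi^2}{2(\mu\xi+H)}\qquad\text{and}\qquad J\ge\frac{\varphi(m(H))}{1/\beta+m(H)} .$$

The third combines the limits on storage and on decoding.

**Lemma 3.** Let $q_1=\eta+a$ and $q_2=1/(N-1)+1/\ln(1/a)$. For every policy and every $\varepsilon>0$,

$$(1+\varepsilon)\beta J\ge\int_0^1\max\Big\{\frac1{q_1},\frac s{q_2}\Big\}\,ds-1-\frac1{2\varepsilon}.$$

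Next, consider flushing. The *greedy* policy transmits in every wrong slot. Let $L$ be its burst length and $\ell=\mathbb EL$. A *threshold* policy idles for the first $I$ slots of each burst and then acts greedily. Here $I$ is drawn independently for each burst from two adjacent non-negative integers. Put

$$h=\frac{\rho\beta a}{\alpha(1-a)},\qquad \chi=\frac{h\tau}\rho=\frac{a\tau}{\alpha\,\mathbb EM}.$$

**Lemma 4.**

1. We have $\mathbb EM\le\ell\le\mathbb EM/a$ and $\mathbb E\varphi(L)\le\Phi(1+\beta\ell)/a$. The greedy policy has rate at most $1-a$ and cost at most $\beta\Phi/a$.
2. We have $\max\{a,1-x/2\}\le\chi\le1$.
3. Some feasible threshold policy has mean burst length $m_F=\max\{\ell,m(hR)\}$ and cost at most $4m_F^2/(1/\beta+m_F)$.
4. If $m_0=m(H)$ for any feasible $B$-buffer policy, then

$$m(hR)\le\frac{m_0+(1-\chi)/\beta}\chi,\qquad m_F\le\frac{m_0+\mathbb EM}a. \tag{4}$$

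A single buffer requires a sharper account of the budget.

**Lemma 5.** If $B=1$ and $h+\beta\le(N-1)\alpha h$, every policy satisfies $H\le hC+2\mu\xi$.

## IV. The Price of Flushing for the Constrained Problem

The first theorem holds for all parameters of the model.

**Theorem 1.** We have

$$(1-2\eta)\,J_F(R)\le(B+1)\,J_B(R)+\eta/\beta .$$

The additive term can dominate when errors are much shorter than sojourns, and the bound is vacuous for $\eta\ge1/2$. The main result covers these cases as well. Define

$$\Psi(N,B)=\Big(\int_0^1\max\Big\{\frac1b,\frac s\nu\Big\}ds\Big)^{-1}=
\begin{cases}b,& b\le\nu,\\[3pt] \dfrac{2\nu b^2}{b^2+\nu^2},& b>\nu.\end{cases}$$

**Theorem 2.** As $N-B\to\infty$, uniformly in $B\ge1$,

$$\Gamma(N,B)=(1+o(1))\max\Big\{\Psi(N,B),\ \frac{eB}{N-B}\Big\}.$$

In particular, $\lim_{N\to\infty}\Gamma(N,B)=B+1$ for every fixed $B$.

The three regimes have simple interpretations.

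- **Few buffers.** If fresh rounds almost never finish, a flushing monitor must wait for the source to return to one value. With storage, a return to any of $B+1$ values suffices.
- **Many buffers.** Fresh rounds become useless only when decoding takes about $\ln N$ sojourns. Refilling a buffer then takes equally long, which limits the gain to $2N/\ln N$.
- **Almost all values stored.** Only a fraction of about $(N-B)/N$ of the changes requires a full round. The buffers can be kept full if a round is shorter than a mean sojourn. At this limit, interrupted rounds cost the flushing system a further factor $e$.

## V. Proofs of the Structural Results and Upper Bounds

### A. Proof of Lemma 1

The *list* for slot $t+1$ consists of $\hat X_{t+1}$ and the values with positive counts at the end of slot $t$. It has at most $b$ members and is determined before $X_{t+1}$ is drawn. A *miss* is a source change to a value outside the list. Its conditional probability is at least $(N-1-b)\mu=(1-\eta)\beta$.

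In the $i$-th slot of a sojourn that begins with a miss, every buffer of the current value has count at most $i-1$. Generate the decoding outcomes from independent uniform variables $u_i$, and set $T=\min\{i:u_i\le p(i-1)\}$. Since $p$ is non-decreasing, this value is not decoded before the $T$-th slot. The first $M$ slots of the sojourn are therefore wrong, where $(T,G)$ is independent of the past.

These slots contribute $M\delta_t+\varphi(M)$. Sojourns are disjoint, so

$$J\ge(1-\eta)\beta\,(J\,\mathbb EM+\Phi).$$

Now use (1) and rearrange. Under flushing, every change that avoids the estimate is a miss, so $b$ may be replaced by $1$. ∎

### B. Proof of Lemma 2

Let $\tau_r$ be the mean number of further packets needed from count $r$. Then $1\le\tau_r\le\tau$ and $\tau_r=1+(1-p(r))\tau_{r+1}$. Take as potential the sum of $\tau-\tau_r$ over the buffers. Reassignment does not increase it. A packet sent at count $r$ changes it in expectation by $1-p(r)\tau$. Averaging gives $0\le C-\tau D$.

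A wrong slot is followed by a correct one with probability $\alpha$ if the current value is decoded, and $\mu$ otherwise. Bursts therefore occur at rate $s=\mu\xi+H$ and have mean length $\xi/s$. A burst of length $k$ costs $\varphi(k)$, so Jensen's inequality gives

$$J\ge s\varphi(\xi/s)=\frac{\xi^2}{2(\mu\xi+H)}+\frac\xi2. \tag{5}$$

Bursts start at rate at least $\beta(1-\xi)$. Hence $\xi\ge(\beta-H)/(\beta+\mu)$. The right side of (5) increases with $\xi$. If $H<\beta$, substituting this lower bound gives the last claim. If $H\ge\beta$, then $m(H)=0$ and the claim is trivial. ∎

### C. Proof of Lemma 3

Let $Z_t$ count the source changes since the last correct slot, with $Z_t=0$ in correct slots. Put $\zeta_k=\langle\mathbb 1\{Z=k\}\rangle$. Changes are independent of the past, so sojourns ending with $Z=k$ occur at rate $\beta\zeta_k$.

The next sojourn ends with $Z=0$ if it contains a correct slot, and with $Z=k+1$ otherwise. It starts on the list with probability at most $\eta$. After a miss, it contains a correct slot only if $G>T$. Therefore

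$$(1-q_1)\zeta_k\le\zeta_{k+1}\le\zeta_k .$$

The first correct slot of a sojourn results either from a jump onto the estimate or from a decoding followed by no change. Thus $\beta\zeta_0\le\mu+\alpha D\le\mu+\alpha/\tau$. By (1), $\zeta_0\le q_2$.

Let $S_k=\sum_{i\ge k}\zeta_i$. We have shown that $\zeta_k\le q_1S_k$ and $\zeta_k\le q_2$. Consequently,

$$S_k\ge\zeta_k\max\Big\{\frac1{q_1},\frac{S_k}{q_2}\Big\}\ge\int_{S_{k+1}}^{S_k}\max\Big\{\frac1{q_1},\frac s{q_2}\Big\}ds .$$

Summing over $k\ge0$ bounds $1+\langle Z\rangle$ from below by the integral in the lemma.

Kingman's inequality [10] states that a random walk with i.i.d. increments of mean $-c<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2c)$. Apply it to the change indicators minus $(1+\varepsilon)\beta$, read backwards from slot $t$. This gives $\mathbb E[Z_t-(1+\varepsilon)\beta\delta_t]\le1/(2\varepsilon)$ and completes the proof. ∎

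### D. Proof of Lemma 4

*Part 1.* A greedy burst consists of independent rounds of length $M$. A round ends the burst if $G>T$, or if $G<T$ and the source jumps onto the estimate. This has probability

$$\sigma=a+\frac{1-a/\alpha}{N-1}\ge a .$$

Thus $\ell=\mathbb EM/\sigma$, and substitution gives $1/\ell=\mu+h$.

The burst continues only if $G\le T$, and $\mathbb E[G;\,G\le T]=\beta\Phi$. Conditioning on the first round and using $\varphi(s+s')=\varphi(s)+\varphi(s')+ss'$ yields

$$\sigma\,\mathbb E\varphi(L)\le\Phi(1+\beta\ell). \tag{6}$$

The greedy rate and cost are $\ell/(1/\beta+\ell)$ and $\mathbb E\varphi(L)/(1/\beta+\ell)$. Part 1 follows.

*Part 2.* We have $\chi\ge a$ because $\tau\ge\mathbb EM$. By (1),

$$\chi=\frac{\beta\tau/\alpha}{1/a-1}\ge\frac x{e^x-1}\ge1-\frac x2 .$$

The greedy policy has $C=\xi$ and $\xi/\ell=\mu\xi+H$, so $H=hC$. Lemma 2 now gives $\chi\le1$.

*Part 3.* Let $w=\mathbb E(1-\mu)^I$, which can take any value in $(0,1]$. A burst has mean length $(1-w)/\mu+w\ell$ and uses $w\ell$ packets on average. Since $1/\ell=\mu+h$, this mean length equals $m(hC)$. Take $w=1$ if that is feasible, and otherwise choose $w$ so that $C=R$. The mean length is then $m_F$.

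A positive integer variable $Y$ with non-decreasing hazard rate satisfies

$$\mathbb E\varphi(Y)=\sum_{k\ge0}\mathbb E(Y-k)^+\le(\mathbb EY)^2 .$$

Applied to $M$, this turns (6) into $\mathbb E\varphi(L)\le\ell\,\mathbb EM(1+\beta\ell)\le2\ell^2$. The length $Y$ of the idle part of a burst is either at most one, or positive with non-decreasing hazard rate. In both cases $\mathbb E\varphi(Y)\le m_F^2$. The mean burst cost is therefore at most $m_F^2+m_F\ell+2\ell^2\le4m_F^2$.

*Part 4.* Lemma 2 gives $hR\ge\chi H$. By (3), $1/\beta+m(hR)\le(1/\beta+m_0)/\chi$, which is the first inequality. The second follows from $\chi\ge a$ and $\ell\le\mathbb EM/a$. ∎

### E. Proof of Lemma 5

Let $a_r$ be the analogue of $a$ starting from count $r$. It is non-decreasing in $r$, is at most $\alpha$, and satisfies $a_r=\alpha[p(r)+(1-p(r))a_{r+1}]$. The function $\psi(r)=\rho a_r/\alpha-h(1-a_r)/\beta$ is therefore non-decreasing, with $\psi(0)=0$, $\psi\le1$, and

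$$\psi(r)=\rho p(r)-h+\alpha(1-p(r))\psi(r+1). \tag{7}$$

Let $r$ be the count of the buffer. In a wrong slot, put $W_t=\psi(r)$ if the buffer holds the current value, and $W_t=0$ otherwise. In a correct slot, put $W_t=\psi(r)/(N-1)$. Give each slot the reward $-hy_t$, plus $\rho$ if the slot is wrong and the current value is decoded. The average reward is $H-hC$.

In a wrong slot, (7) and monotonicity show that the expected reward plus $\mathbb E[W_{t+1};X_{t+1}=X_t]$ is at most $W_t$. After a change, $W_{t+1}$ is positive only if the source lands on the stored value or on the estimate. This contributes at most $2\mu$.

Consider a correct slot. A decoding gives $W_{t+1}=0$. Without one, a final count $r'$ gives an expected next potential of at most

$$\Big(\frac\alpha{N-1}+\mu\Big)\psi(r')=\frac{\psi(r')}{N-1}.$$

Also, (7) implies $(1-p(r))\psi(r+1)\le\psi(r)+(h+\beta)/\alpha$. A transmission thus raises the expected potential by at most $h$, which its reward cancels. Idling and reassignment do not raise it. Averaging proves the lemma. ∎

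### F. Proof of Theorem 1

Assume $\eta<1/2$, since otherwise there is nothing to prove.

*1) The Lagrangian problem.* Consider flushing policies that idle in correct slots and apply the same history-dependent rule afresh in each burst. Let $s$, $c$ and $l$ be a rule's mean cumulative AoII, packet count and burst length. Its cost and rate are $s/(1/\beta+l)$ and $c/(1/\beta+l)$.

The set of triples $(s,c,l)$ is convex, by mixing rules. It is compact, because a rule assigns probabilities to countably many histories and burst lengths have uniformly geometric tails. The set of cost and rate pairs is then also convex and compact.

Hence a best feasible rule exists, with cost $J^*\ge J_F(R)$. Since idling is strictly feasible, there is a multiplier $\lambda\ge0$ such that, with $g=J^*+\lambda R$,

$$s+\lambda c-gl\ge g/\beta \tag{8}$$

for all rules, with equality for the best one.

Let $l^*$ be the mean burst length of the best rule. Apply (8) to the rule that idles once and then starts the best rule as if the burst had just begun. This gives

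$$1-g+(1-\mu)(g/\beta+l^*)\ge g/\beta,$$

so $g\le l^*+1$. By Jensen's inequality, $2J^*\ge l^*(l^*+1)/(1/\beta+l^*)\ge l^*+1-1/\beta$. Thus

$$g\le2J^*+1/\beta. \tag{9}$$

*2) Allowing pauses.* Modify the flushing model so that the count survives idle slots as long as the source does not change. Let $V(\delta,r)$ be the minimum expected sum of $\delta_t+\lambda y_t-g$ until the burst ends, and put $v(\delta)=V(\delta,0)$. The burst ends with probability at least $\mu$ per slot. Value iteration therefore converges, an optimal deterministic policy exists, and

$$V(\delta,r)=\delta-g+(\beta-\mu)v(\delta+1)+Q(\delta,r), \tag{10}$$

where

$$Q(\delta,r)=\min\big\{\alpha V(\delta+1,r),\ \lambda+p(r)\mu v(\delta+1)+(1-p(r))\alpha V(\delta+1,r+1)\big\}.$$

**Lemma 6.** We have $v(1)=g/\beta$ and $1/\alpha\le v(\delta+1)-v(\delta)\le1/\mu$. The function $V$ is non-increasing in $r$. For $r'\le r$,

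$$Q(\delta,r)\le\lambda+p(r')\mu v(\delta+1)+(1-p(r'))\alpha V(\delta+1,\max\{r,r'+1\}). \tag{11}$$

The proof is in the Appendix.

*3) The comparison.* Fix a feasible $B$-buffer policy. Let $r_t$ be the largest count of a buffer with value $X_t$, or zero if there is none. Put $W_t=V(\delta_t,r_t)^+$ in wrong slots and $W_t=0$ in correct ones. We claim that, conditionally on the history and the action,

$$b\,\delta_t+\lambda y_t+\mathbb EW_{t+1}\ge W_t+(1-\eta)g. \tag{12}$$

In a correct slot, misses alone give $\mathbb EW_{t+1}\ge(1-\eta)\beta v(1)=(1-\eta)g$.

In a wrong slot, let $W'$ be the next potential computed as if a source change erased all counts. Then

$$\delta_t+\lambda y_t-g+\mathbb EW'\ge V(\delta_t,r_t). \tag{13}$$

If the current value is sent, this follows from (10), (11) and monotonicity. Otherwise $\hat X_{t+1}\ne X_t$, whether or not a decoding occurs, and (13) follows from the first branch of $Q$.

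Since $W'\ge0$, the left side of (13) is also at least $-g+(\beta-\mu)v(1)=-g/(N-1)$. It is therefore at least $W_t-g/(N-1)$.

Finally, $W_{t+1}$ differs from $W'$ only if the source jumps to a stored value. By Lemma 6,

$$\mathbb EW'-\mathbb EW_{t+1}\le B\mu\,v(\delta_t+1)\le\frac{Bg}{N-1}+B\delta_t .$$

This proves (12). Averaging gives $bJ+\lambda R\ge(1-\eta)g$, that is, $J^*\le bJ+\eta g$. The theorem follows from (9). ∎

### G. Proof of the Upper Bound in Theorem 2

Take any sequence of instances with $N-B\to\infty$, and a feasible policy for each. Write $J_F=J_F(R)$ and $m_0=m(H)$. After passing to a subsequence, one of the following cases applies, and each alternative within that case holds throughout.

*Case 1: $\beta m_0$ is bounded away from zero.* Lemma 2 gives $\beta J\ge c(1+\beta m_0)$ for some constant $c>0$. If $b\le\nu$, then $\eta\to0$, and Theorem 1 gives $J_F/J\le(1+o(1))b$.

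Let $b>\nu$, so that $\nu\le\Psi\le2\nu$. Lemma 4 gives $J_F\le4(m_0+1/\beta)/a$, and hence $J_F/J=O(1/a)$. This is $o(\Psi)$ if $a\ge(\ln N)^2/N$.

For smaller $a$, we have $q_1\le(1+o(1))b/N$ and $q_2\le(1+o(1))\nu/N$. The integral in Lemma 3 is then at least $(1-o(1))N/\Psi$, which tends to infinity. Letting $\varepsilon\to0$ slowly gives $\beta J\ge(1-o(1))N/\Psi$. Since $\beta J_F\le N$ by (2), the ratio is at most $(1+o(1))\Psi$.

*Case 2: $\beta m_0\to0$ and $B\to\infty$.* Here $\Psi\to\infty$. Equation (3) gives $H\ge\beta(1-2\beta m_0)$. Lemma 2 and (1) then give

$$1\ge R\ge x(1-2\beta m_0).$$

Thus $x\le1+o(1)$ and $1/a\le e+o(1)$.

If $m_0>\tau/8$, then $m_F=O(m_0)$ by (4). Lemmas 2 and 4 give $J_F/J=O(1)=o(\Psi)$.

If $m_0\le\tau/8$, then eventually $x\le3/2$ and

$$R\ge x-x^2/4\ge1-e^{-x}\ge1-a .$$

The greedy policy is therefore feasible. Lemmas 1 and 4 yield

$$\frac{J_F}J\le\frac1{a(1-\eta)}\le(1+o(1))\Big(e+\frac{eB}{N-B}\Big).$$

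The constant term is $o(\Psi)$.

*Case 3: $\beta m_0\to0$ and $B$ is constant.* If $\beta J$ is bounded away from zero, Theorem 1 suffices. Assume $\beta J\to0$.

Lemma 1 gives $\beta^2\Phi\to0$, so $1-a=\beta\,\mathbb EM\to0$ and $\beta\to0$. Lemma 4 then gives $\chi\to1$ and $\tau\sim\mathbb EM\sim\ell$. Hence $x\sim\beta\ell\to0$.

Define $\bar m>0$ by $\varphi(\bar m)=J/\beta$, so that $\beta\bar m\to0$. Write $\lesssim$ for inequality up to a factor $1+o(1)$. Lemmas 1, 2 and 4 give

$$\mathbb E\varphi(L)\lesssim\Phi\lesssim\varphi(\bar m),\qquad \ell\lesssim\bar m,\qquad m_0\lesssim\bar m,\qquad m_F\lesssim\bar m+\ell/2. \tag{14}$$

For the threshold policy of Lemma 4, we have $1-w\le\mu m_F\to0$ and

$$m_F\ge\mathbb E[(1-\mu)^I(I+\ell)]\ge(1-\mu)\,w\,(\mathbb EI+\ell).$$

Its burst length is dominated by the independent sum $I+L$, and $\operatorname{Var}I\le1/4$. Therefore

$$\begin{aligned}
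J_F/\beta&\le\varphi(\mathbb EI+\ell)+\mathbb E\varphi(L)-\varphi(\ell)+\tfrac18\\
&\le(1+o(1))\,[\varphi(m_F)+\varphi(\bar m)]-\varphi(\ell)+\tfrac18 .
\end{aligned} \tag{15}$$

Now $\varphi(\bar m+\ell/2)=\varphi(\bar m)+\bar m\ell/2+\varphi(\ell/2)$. Also, $\bar m\ell/2\lesssim\varphi(\bar m)$, and $\varphi(\ell/2)+1/8\le\varphi(\ell)$ because $\ell\ge1$. Thus (14) and (15) give $J_F/J\le3+o(1)$, which settles $B\ge2$.

For $B=1$, it suffices to show $m(hR)\lesssim\bar m$, since (15) then gives $J_F/J\le2+o(1)$. This is trivial if $hR\ge\beta$, so assume $hR<\beta$. Lemma 5 applies because $h/\beta\to\infty$. It gives $H\le hR+2\mu\xi\le\beta+2\mu$.

The first cost bound of Lemma 2 now yields $\xi=O(\beta\bar m)$. Since $H\ge\beta(1-2\beta m_0)$, we obtain

$$\mu+hR\ge(\mu+H)\big(1-O(\beta\bar m/N)\big).$$

By (3), $m(hR)\le(1+o(1))m_0+O(\bar m/N)\lesssim\bar m$. ∎

## VI. Policies That Attain the Bound

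This section proves the lower bound in Theorem 2. Take $R=1$ and $\mu=N^{-3}$, and let decoding require exactly $K$ packets. Then

$$a=\alpha^K,\qquad \Phi=\frac{1-a(1+\beta K)}{\beta^2}. \tag{16}$$

A buffer is *ready* if its count is $K-1$. Fix $\varepsilon>0$. Constants in this section may depend on $\varepsilon$.

### A. Withholding the Last Packet

Equivalently, the source is *redrawn* uniformly from all $N$ values with probability $N\mu$ in each slot, and otherwise stays. The transmitter can simulate the redraws that leave the value unchanged by flagging each unchanged slot with probability $\mu/\alpha$.

The estimate and the assigned values will always form a *tracked set* of $b$ distinct values. After an initial phase that makes all buffers ready, the policy *accepts* certain redraws and acts as follows.

1. If an accepted redraw gives an untracked value, reassign one buffer to it.
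2. If an accepted redraw gives a value other than the estimate, send that value in every slot until it is decoded or another redraw occurs.
3. After a decoding, assign the freed buffer to the previous estimate.
4. In all other slots, send a packet to a buffer that is not ready, if there is one. Such a packet never causes a decoding.

**Policy I** accepts a redraw if it lands in the tracked set and more than $n\ge1$ slots have passed since the last acceptance. The gaps between acceptances are i.i.d. copies of $U=n+\mathrm{Geom}(\theta)$, where $\theta=b\mu$. We start this renewal process in equilibrium.

**Policy II** accepts every redraw. We use it only when $j=N-b=o(N)$.

Let $A_t$ count the acceptances since the last idle slot, up to and including slot $t$. Each acceptance disturbs at most one buffer. Hence at most $A_t$ buffers are not ready at the end of slot $t$.

**Lemma 7.** Suppose that the mean gap is at least $(1+\varepsilon)K$. For either policy and large $N$, we have $\langle A\rangle=O(1)$. Moreover, there is $c>0$ such that, for every $\omega\ge1$,

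$$\langle(\delta+1)A\rangle\le\sqrt\omega\,(J+1)+O\big(e^{-c\sqrt\omega}/\mu\big).$$

*Proof.* An acceptance creates at most $K$ packets of work if its value is tracked, and at most $2K$ otherwise. The latter occurs only under Policy II, independently with probability $j/N=o(1)$.

If $A_t=i\ge1$, the $i-1$ gaps between the last $i$ acceptances sum to less than their total work. These gaps are i.i.d. and non-negative, with second moment at most twice the squared mean. Chernoff bounds for the lower tail of the gaps and the upper tail of the work give $\mathbb P(A_t=i)=O(e^{-c'i})$, uniformly in $t$ and $N$, for some $c'>0$.

Split according to whether $A_t\le\sqrt\omega$. On the complement, use the Cauchy–Schwarz inequality and (2). ∎

### B. Attaining $\Psi$

Take $K=\lceil(\ln N+\ln\ln N)/\beta\rceil$. Then $\mu K\sim1/\nu$, $a=o(1/N)$ and $\Phi\sim\beta^{-2}$. Lemma 1 gives $J_F(1)\ge(1-o(1))/\mu$.

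Use Policy I and put $u=\mathbb EU$. An acceptance in slot $t$ *fails* if it lands on a buffer that is not ready, or if there is a redraw in slot $t+1$. If it does not fail, then $\delta_{t+1}=0$. The AoII summed over the next $U$ slots is thus at most

$$\varphi(U)+\mathbb 1\{\text{failure}\}\,U(\delta_{t-1}+1).$$

Since $n\ge1$, the gap $U$ is independent of the failure event and of $\delta_{t-1}$. A failed acceptance occurs in slot $t$ with conditional probability at most $\mu A_{t-1}+\theta N\mu$. Using $\operatorname{Var}U\le\theta^{-2}$, we obtain

$$J\le\frac12\Big(u+1+\frac1{\theta^2u}\Big)+u\mu\,\langle(\delta+1)A\rangle+u\theta N\mu\,(J+1). \tag{17}$$

By passing to subsequences, we may assume that $B$ is bounded or tends to infinity.

If $B$ is bounded, take $n=K$. All buffers are then ready at each acceptance, so the term containing $A$ is absent. Also, $u\sim1/\theta$. Hence $J\le(1+o(1))/(b\mu)$.

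If $B\to\infty$, take $n=\max\{1,\lceil(1+\varepsilon)K-1/\theta\rceil\}$. Then $u\sim\max\{(1+\varepsilon)K,1/\theta\}$, and the first term of (17) is at most $(1+\varepsilon+o(1))/(\mu\Psi)$. Apply Lemma 7 with $\omega=1/(\mu u)$, which is of order $\min\{b,\nu\}$ and tends to infinity. The second term is then $o(J+u)$. The third is $o(J+1)$.

Letting $\varepsilon\to0$ gives $\Gamma(N,B)\ge(1-o(1))\Psi$.

### C. Attaining $eB/(N-B)$

This term exceeds $\Psi$ only when $N-B=O(\ln N)$. We may therefore assume $j\to\infty$ and $j=o(N)$. Take $K=\lfloor1/((1+\varepsilon)N\mu)\rfloor$. Then $a\to e^{-1/(1+\varepsilon)}$, and Lemma 1 gives $J_F(1)\ge(1-o(1))\beta\Phi/a$.

Use Policy II. A redraw onto the estimate or a ready buffer causes at most one wrong slot before the next redraw. Any other redraw causes at most $\min(K,G)$ wrong slots. Redraws of the second kind occur in slot $t+1$ with conditional probability at most $\mu(j+A_t)$. Hence

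$$J\le\mu\,\langle(j+A)(K\delta+\Phi)\rangle+N\mu\,(J+1).$$

Here $\mu K\le1/N$, and $\mu\Phi$ is of order $N$ by (16). Lemma 7 with $\omega=N$ gives $J\le(1+o(1))\,j\mu\Phi$. The ratio is thus at least $(1-o(1))\,e^{1/(1+\varepsilon)}N/j$. Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

## VII. Numerical Results

The gain is visible at finite sizes. Take $N=10001$, $\alpha=0.9$, $R=1$, and a code that requires exactly $K=128$ packets. Lemma 1 and (16) show that every flushing policy has average AoII above $98\,600$.

Inequality (17) does not depend on the choice $\mu=N^{-3}$. The table evaluates it for Policy I with $n=K$, where the term containing $A$ is absent. The entries are analytic bounds, not simulation results.

| Buffers $B$ | AoII of Policy I, at most | Gain over optimal flushing, at least | $B+1$ |
|---|---|---|---|
| 1 | 55 600 | 1.77 | 2 |
| 4 | 22 300 | 4.42 | 5 |
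| 16 | 6 560 | 15.0 | 17 |

## VIII. Conclusion

An obsolete HARQ packet retains value because the source can return to it. For the linear AoII of a symmetric source with $\mu<\alpha$, we determined the worst-case price of discarding such packets as $N-B\to\infty$. Each buffer adds one to the attainable gain until about $N/\ln N$ buffers are available. Beyond this point the refill time limits the gain, until almost the whole alphabet is stored.

These are worst-case results. The instances that attain them have long rounds and a sharp decoding threshold, and the gain for a particular protocol may be much smaller. The optimal buffer policy for a given instance remains open, as do the price of flushing for bounded $N-B$, for non-linear penalties, and for asymmetric sources.

## Appendix: Proof of Lemma 6

*Increments.* Under every policy, the remaining burst length has mean between $1/\alpha$ and $1/\mu$. Raising the initial age by one, with the same actions, raises the cost by this mean. Taking minima gives the bounds on $v(\delta+1)-v(\delta)$.

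*Monotonicity.* Suppose that $V(\delta+1,\cdot)$ is non-increasing. For $r'=r$, inequality (11) is the second branch of $Q$. For $r'<r$, average the two branches, giving the second the weight $p(r')/p(r)$, or zero if $p(r)=0$. Then use $V(\delta+1,r+1)\le V(\delta+1,r)$ and $\lambda\ge0$ to obtain (11).

It follows that $Q(\delta,r)$ is at most each branch of $Q(\delta,r')$. Value iteration from zero therefore preserves monotonicity. Both monotonicity and (11) hold in the limit.

*Pauses do not help.* By monotonicity, erasing a count cannot lower the cost. Equality in (8) thus gives $v(1)\le g/\beta$. For the reverse inequality, we show that a flushing rule attains $v(1)$. Immediate retransmission is taken as a principle in [2, Remark 1], following [5]. Here we prove the form of it that we need.

Consider a sojourn entered at age $\delta$ with count zero. Until a decoding or a source change, a deterministic policy is a schedule of transmission ages $\delta\le d_0<d_1<\cdots$. We set $d_k=\infty$ for packets that are never sent.

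Let $\Omega(d)$ be the cost of idling from age $d$ until the sojourn ends and then acting optimally. Put

$$\Omega(d)=d-g+(\beta-\mu)v(d+1)+\alpha\Omega(d+1),\qquad \Delta(d)=\alpha\Omega(d+1)-\mu v(d+1).$$

Comparing with (10), the cost of the schedule is

$$\Omega(\delta)-\alpha^{-\delta}\sum_{k\ge0}\mathbb P(T>k)\,F_k(d_k),\qquad F_k(d)=\alpha^d\,[p(k)\Delta(d)-\lambda],$$

where $F_k(\infty)=0=\lim_{d\to\infty}F_k(d)$. Furthermore,

$$F_k(d)-F_k(d+1)=\alpha^d\,[p(k)\Theta(d)-\beta\lambda],$$

with

$$\Theta(d)=\Delta(d)-\alpha\Delta(d+1)=\alpha\,[d+1-g+\beta v(d+2)]-\mu v(d+1).$$

The increment bounds give $\Theta(d+1)-\Theta(d)\ge\alpha+\beta-1=0$. Let $n_k$ be the least $d\ge\delta$ with $p(k)\Theta(d)>\beta\lambda$, or $\infty$ if there is none. Then $F_k$ is non-decreasing up to $n_k$ and non-increasing afterwards. Since $\lambda\ge0$ and $p$ is non-decreasing, $n_k$ is non-increasing in $k$.

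Take an optimal schedule. Let $\mathcal I_k$ be the closed interval with endpoints $d_k-k$ and $n_k-k$. The first endpoint is non-decreasing in $k$ and the second is non-increasing, so these intervals intersect pairwise. The supremum $d^*$ of their lower ends therefore belongs to all of them, and $\delta\le d^*\le\infty$.

Replace each $d_k$ by $d^*+k$. This moves it towards $n_k$ without passing it, so the cost does not increase. The new schedule waits until age $d^*$ and then transmits without interruption. Using such a schedule in every sojourn gives a flushing rule with cost $v(1)$. By (8), $v(1)\ge g/\beta$. ∎

## References

[1] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, pp. 2215–2228, 2020.

[2] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Age of incorrect information with hybrid ARQ under a resource constraint for N-ary symmetric Markov sources," arXiv:2303.18128, 2023.

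[3] K. Bountrogiannis, I. Papoutsidakis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Variable-length stop-feedback coding for minimum age of incorrect information," arXiv:2404.01276, 2024.

[4] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369, 2026.

[5] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, vol. 18, no. 3, pp. 1900–1913, 2019.

[6] K. Huang, W. Liu, M. Shirvanimoghaddam, Y. Li, and B. Vucetic, "Real-time remote estimation with hybrid ARQ in wireless networked control," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

[7] Y. Chen and A. Ephremides, "Preempting to minimize age of incorrect information under random delay," arXiv:2209.14254, 2022.

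[8] W. Lee, O. Simeone, J. Kang, S. Rangan, and P. Popovski, "HARQ buffer management: An information-theoretic view," arXiv:1501.06166, 2015.

[9] A. R. Karlin, S. J. Phillips, and P. Raghavan, "Markov paging," *SIAM J. Comput.*, vol. 30, no. 3, pp. 906–922, 2000.

[10] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.
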